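# Jumps and duality gaps in soft clustering with a fixed number of classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Information Bottleneck and Information Distortion methods cluster $K$ neural responses into $N\ge2$ classes. Each defines a tradeoff curve, and the optimal values of the associated annealing problem determine only its convex or concave envelope. We study how irregular these curves can be, in the worst case over all finite data sets with at most $K$ responses. First, both curves can be discontinuous, contrary to a lemma of Parker, Dimitrov and Gedeon. The supremum of the jump is exactly $\log\min\{N,K-N+1\}$ for the Information Bottleneck when $K\ge N$, and exactly $\log(1+1/\max\{1,N-K+1\})$ for the Information Distortion when $N,K\ge3$. In the other cases there are no jumps. Second, we determine the largest duality gap, measured in bits of relevant information, up to absolute constant factors. It has order $(K+1-N)/(K+1)$ for the Information Bottleneck when $K\ge\max\{N,3\}$, and order $\min\{1,K/N\}$ for the Information Distortion when $K\ge2$. The main lower bounds come from data sets built on expander graphs.**

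***Index Terms*—Annealing, clustering, duality gap, expander graphs, information bottleneck, information distortion**

## I. Introduction

A neural code can be summarized by sorting the responses $Y$ into a few classes $T$ that remain informative about the stimulus $X$. The Information Bottleneck [1] and Information Distortion [2] methods pose this task as a constrained optimization problem. In practice one moves the constraint into the objective with a multiplier $\beta$ and anneals in $\beta$. The optimal values of the annealing problem recover the whole tradeoff curve only when that curve has the right convexity.

Parker, Dimitrov and Gedeon [3], [4] related the failure of convexity to saddle-node bifurcations. They observed that enough classes remove the failure for the Information Bottleneck, while for the Information Distortion it persists for arbitrarily many classes. They also stated that both curves are continuous [3, Lemma 4.2]. This raises a quantitative question. How far from convex can the curves be, given the number $K$ of responses and the number $N$ of classes?

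For the Information Bottleneck, it is known when convexity is guaranteed. It holds for $N\ge K+1$ by the cardinality bound of Witsenhausen and Wyner [5]; see also [6]. Benger, Asoodeh and Chen [7] used Hamming channels to show that $K$ classes need not suffice when $K\ge3$. Tang and Chen [8] showed that they do suffice when $K=2$. Hirche and Winter [9] bounded the loss caused by limiting $N$ in terms of the number of stimuli. We know of no earlier determination of the worst case in terms of $N$ and $K$, for either method.

In this contribution we show that continuity fails for both methods, and we find the exact supremum of the jump for every $N$ and $K$. We then determine the worst duality gap up to absolute constants. Both objectives are sums over the classes, and sums of many terms often have small duality gaps [10]. Here, however, the worst gap stays bounded away from zero as $N\to\infty$, provided that $K\ge2N$.

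Section II presents a discontinuous curve with three responses. Section III formulates the problems and lists the results, and Section IV collects the tools. Jumps are treated in Section V and duality gaps in Section VI. Section VII draws consequences for annealing.

## II. A Case Study

Let $X=Y$ take three values with probabilities $0.98$, $0.01$ and $0.01$, and let $N=3$. The Information Distortion method maximizes $H(T|Y)$ subject to $I(X;T)\ge I_0$. Logarithms are to base two throughout.

Spread the frequent response evenly over two classes, and put both rare responses in the third. Then $H(T|Y)=0.98$ and $I(X;T)=H(Y)-0.02$.

Now ask for any larger amount of information, so that $H(Y|T)<0.02$. The best decoder of $Y$ from $T$ errs with probability at most $H(Y|T)/2<0.01$ [11]. Each response is therefore decoded from some class, and hence from exactly one. The frequent response leaves its class with conditional probability less than $1/98$. Writing $h$ for the binary entropy function, we get
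$$H(T|Y)\le0.98\,\bigl(h(1/98)+1/98\bigr)+0.02\log3<0.13 .$$

Thus the optimal value drops by more than $0.85$ bits at $I_0=H(Y)-0.02$. The frequent response must vacate a class before any further information can be gained.

## III. Analytic Formulation

### A. The Two Curves

A *data set* is a distribution $p(x,y)$ on finite alphabets with every $p(y)>0$. The number of stimuli is not restricted. Let $\Delta$ be the set of soft clusterings $q(t|y)$ with $t\in\{1,\dots,N\}$. Put $I_{\max}=\max_\Delta I(X;T)$. For $0\le I_0\le I_{\max}$, the curves studied in [3] are
$$R_I(I_0)=\min\{I(Y;T):\ q\in\Delta,\ I(X;T)\ge I_0\},$$
$$R_H(I_0)=\max\{H(T|Y):\ q\in\Delta,\ I(X;T)\ge I_0\}.$$

To treat them together, let $u_N$ be the uniform distribution on the classes, and define the *costs*
$$C_I(q)=I(Y;T),\qquad C_H(q)=\log N-H(T|Y)=I(Y;T)+D(p_T\|u_N).$$
The curves $R_I$ and $\log N-R_H$ give the least cost of the information $I_0$. They are nondecreasing, and they are left continuous by compactness. The *jump* of a curve $R$ at $I_0<I_{\max}$ is $|R(I_0^+)-R(I_0)|$.

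For either cost $C$, the annealing problem is, up to an additive constant,
$$\max_{q\in\Delta}\ \bigl(\beta I(X;T)-C(q)\bigr).\tag{1}$$
Exchanging the axes of the tradeoff curve gives
$$J(s)=\max\{I(X;T):\ q\in\Delta,\ C(q)\le s\},\qquad 0\le s\le\log N .$$
The best upper bound on $J$ supplied by the optimal values of (1) is its least concave majorant $\hat J$. We call $\sup_s(\hat J(s)-J(s))$ the *duality gap*.

### B. Results in This Contribution

Fix $N,K\ge2$. Let $\Sigma_I(N,K)$ and $\Sigma_H(N,K)$ be the suprema of the jumps of $R_I$ and $R_H$ over all data sets with at most $K$ responses. Let $\Gamma_I(N,K)$ and $\Gamma_H(N,K)$ be the corresponding suprema of the duality gaps.

1) We compute $\Sigma_I$ and $\Sigma_H$ exactly (Theorem 5.1). In particular, $R_I$ is continuous for all such data sets if and only if $K\le N$. The same holds for $R_H$ if and only if $\min\{N,K\}=2$.

2) We determine $\Gamma_I$ and $\Gamma_H$ within absolute constant factors whenever they are nonzero (Theorem 6.1). Neither exceeds one bit.

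3) Along the cost axis there is no such universal bound. If $K\ge2N-1$, then $R_I$ can exceed its convex envelope by any amount less than $\log N$ (Corollary 7.1).

## IV. Mathematical Preliminaries

### A. Conventions

Both costs and $I(X;T)$ are continuous and convex in $q$. A response $y$ *uses* a class $t$ if $q(t|y)>0$. A clustering is *deterministic* if every response uses only one class.

Responses with the same conditional distribution $p(\cdot|y)$ can be merged without changing the curves. Indeed, averaging $q$ over them preserves $I(X;T)$ and raises neither cost. We therefore assume that these conditional distributions are distinct.

We will use the standard inequality
$$D(a\|b)\ge\sum_i(\sqrt{a_i}-\sqrt{b_i})^2.\tag{2}$$

### B. Two Known Results

Let $J_\infty(s)$ be the maximum of $I(X;T)$ subject to $I(Y;T)\le s$, with no limit on the number of classes. This function is concave, and the maximum is attained with at most $K+1$ classes [5]. Since $0\le J_\infty(s)\le s$, its slope is at most one.

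Marcus, Spielman and Srivastava [12] proved that every cubic graph has a two-fold cover whose new adjacency eigenvalues are at most $2\sqrt2$. Apply this repeatedly to the Heawood graph, which is cubic and bipartite, with seven vertices on each side, no 4-cycle, and second eigenvalue $\sqrt2$. For every $n=7\cdot2^i$ we obtain a cubic bipartite cover $G_n$ with $n$ vertices on each side, no 4-cycle, and second eigenvalue at most $2\sqrt2$. By the spectral bound on edge boundaries [13], every set $A$ of vertices satisfies
$$|\partial A|\ge(3-2\sqrt2)\frac{|A||A^c|}{2n}\ge\frac1{12}\min\{|A|,|A^c|\}.\tag{3}$$

### C. Local Maxima of the Information

*Lemma 4.1:* Let $q$ be a local maximum of $I(X;T)$ on $\Delta$ with $I(X;T)<I(X;Y)$. Then:

1) Some class contains at least two responses.
2) No class is empty.
3) A response that uses more than one class is alone in each of them.

*Proof:* If the first claim failed, $T$ would determine $Y$.

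For the other claims, write $I(X;T)=\sum_t g(p(\cdot,t))$, where
$$g(a)=\sum_x a_x\log\frac{a_x}{p(x)\sum_{x'}a_{x'}}.$$
The function $g$ is homogeneous. By the log-sum inequality, $g(a+b)\le g(a)+g(b)$, with equality exactly when $a$ and $b$ are proportional.

A class $t$ with two responses contains a response $y$ with $p(\cdot|y)\ne p(\cdot|t)$. If some class were empty, moving a little of $y$ from $t$ into it would increase the information. This proves the second claim.

Suppose that $y$ uses $t$ and $t'$. Shift a small amount of $y$ between them, once in each direction. The average of the two resulting values of $I(X;T)$ exceeds the original value unless $p(\cdot|t)=p(\cdot|t')=p(\cdot|y)$. So these equalities hold. If another response used $t$, moving a little of it to $t'$ would preserve $p(\cdot,t)+p(\cdot,t')$ and destroy the proportionality of the two summands. This would increase the information. □

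## V. Jumps

*Theorem 5.1:* For all $N,K\ge2$,
$$\Sigma_I(N,K)=\begin{cases}\log\min\{N,K-N+1\}&\text{if }K\ge N,\\0&\text{otherwise,}\end{cases}$$
and
$$\Sigma_H(N,K)=\begin{cases}\log\left(1+\dfrac1{\max\{1,N-K+1\}}\right)&\text{if }N,K\ge3,\\0&\text{otherwise.}\end{cases}$$

The proof occupies the rest of this section.

### A. Upper Bounds

Both formulas are nondecreasing in $K$, so we may assume that there are exactly $K$ responses. Suppose that there is a positive jump at $I_0$, and let $q$ be any optimal clustering there. Clusterings near $q$ cost too little to carry more information than $I_0$. Hence $q$ is a local maximum of $I(X;T)$ with value $I_0<I(X;Y)$, and Lemma 4.1 applies.

Consider the Information Bottleneck. If a response used several classes, we could gather it into one of them without changing the cost or the information. The result would be an optimal clustering with an empty class, which is impossible. So $q$ is deterministic with $N$ nonempty classes. In particular $K\ge N$, and each class has at most $K-N+1$ responses. Therefore
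$$R_I(I_0)=H(Y)-H(Y|T)\ge H(Y)-\log(K-N+1).$$
Since $0\le R_I\le\min\{H(Y),\log N\}$, the bound on $\Sigma_I$ follows.

Now consider the Information Distortion. Here $q$ is not deterministic, since otherwise $R_H(I_0)=0$ and the curve could not drop. Some response thus has at least two private classes, and two other responses share a further class. Hence $N,K\ge3$.

Let the response $y$ use $n_y+1$ classes, and put $n=\sum_y n_y$. All classes are used and one is shared, so $n+K\ge N+1$. Thus $n\ge\max\{1,N-K+1\}$.

Choose $y$ with $n_y\ge1$ and $p(y)\le n_y/n$, and spread it evenly over only $n_y$ of its classes. The information is unchanged. Since $x\log(1+1/x)$ is increasing, $H(T|Y)$ falls by at most
$$\frac{n_y}{n}\log\Bigl(1+\frac1{n_y}\Bigr)\le\log\Bigl(1+\frac1n\Bigr).$$
The new clustering has an empty class. By Lemma 4.1, clusterings arbitrarily close to it carry more information than $I_0$. This proves the bound on $\Sigma_H$.

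### B. Sharpness for the Information Distortion

It suffices to treat $3\le K\le N$. Let $X=Y$, with $K-1$ rare responses of probability $\epsilon$ and one frequent response. Put the rare responses deterministically in $K-2$ classes, with exactly one pair together. Spread the frequent response evenly over the other $N-K+2$ classes. At $I_0=H(Y)-2\epsilon<I_{\max}$, this gives
$$R_H(I_0)\ge\log(N-K+2)-o(1)\qquad(\epsilon\to0).$$

If $I(X;T)>I_0$, then the best decoder errs with probability less than $\epsilon$, as in Section II. At least $K-1$ classes are then decoded as rare responses, and the frequent response has mass less than $\epsilon$ in them. Hence $R_H(I_0^+)\le\log(N-K+1)+o(1)$, as required.

### C. Sharpness for the Information Bottleneck

Let $k=\min\{N,K-N+1\}\ge2$. We make two groups of responses compete for classes, in such a way that any compromise between them loses information.

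*1) The data set:* There are $N-1$ rare responses of probability $\epsilon$, and $k$ equiprobable frequent responses. Put $w_y=1$ for rare $y$ and $w_y=\omega$ for frequent $y$.

The stimulus is a pair $(S,B)$. The variable $S$ is independent of $Y$, and equals $y$ with probability proportional to $w_y/p(y)$. The bit $B$ equals one if $S=Y$, and is fair otherwise.

Define
$$\phi(r)=1-h\Bigl(\frac{1+r}2\Bigr)=\sum_{l\ge1}\frac{r^{2l}}{2l(2l-1)\ln2},\qquad\chi(r)=\frac{\phi(r)}r .$$
The function $\chi$ is continuous and increasing on $[0,1]$, with $\chi(r)\le r$ and $\chi(1)=1$. We have
$$I(X;T)=\sum_yP(S=y)\Bigl(\sum_tp(t)\phi(p(y|t))-\phi(p(y))\Bigr).$$
So $I(X;T)$ is an increasing affine function of
$$\Phi(q)=\sum_yw_y\sum_tq(t|y)\,\chi(p(y|t)).\tag{4}$$

*2) The frequent responses alone:* Let $\Psi$ be the function (4) for $k$ equiprobable responses with unit weights. It is continuous and convex. At a deterministic clustering with $j$ nonempty classes of sizes $k_1,\dots,k_j$, it equals $\sum_t\psi(k_t)$, where $\psi(x)=x^2\phi(1/x)$.

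The series for $\phi$ shows that $\psi$ is strictly convex, with $\psi(k)<\psi(1)=1$. Bounding $\psi$ by its chord on $[1,k]$ gives
$$\omega_0\bigl(\Psi-\psi(k)\bigr)\le j-1,\qquad\text{where }\ \omega_0=\frac{k-1}{k-\psi(k)}.\tag{5}$$
Equality holds only for $j=1$ and $j=k$.

*3) The jump:* Let $q_0$ put all frequent responses in one class and give each rare response its own class. Then
$$\Phi(q_0)=N-1+\omega\psi(k),$$
and $C_I(q_0)\to0$ as $\epsilon\to0$.

Alternatively, separate the frequent responses, give private classes to $N-k$ rare responses, and add the other rare responses to a frequent one. As $\epsilon\to0$, the value of $\Phi$ tends to $N-k+\omega k$. This exceeds $\Phi(q_0)$ if $\omega>\omega_0$.

We can therefore choose a sequence of data sets with $\omega\downarrow\omega_0$ and $\epsilon\to0$ in which $q_0$ does not maximize the information. The next lemma shows that the jump of $R_I$ at the information of $q_0$ tends to $\log k$.

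*Lemma 5.2:* Along this sequence, or any subsequence, let $q$ be clusterings with $\Phi(q)\ge\Phi(q_0)$ that are not relabelings of $q_0$. Then $I(Y;T)\to\log k$.

*Proof:* By compactness we may assume that $q\to q^*$. Call a class *large* if a frequent response uses it under $q^*$. Let $j$ be the number of large classes.

The contribution of the frequent responses to (4) tends to $\omega_0\Psi(q^*)$. The rare responses in class $t$ contribute at most $\rho_t=P(Y\text{ is rare}\mid T=t)$, which we take to be zero for an empty class. Since $\rho_t\to0$ for large classes, the hypothesis gives
$$\omega_0\bigl(\Psi(q^*)-\psi(k)\bigr)\ge j-1 .$$

Assign the frequent responses to classes independently according to $q^*$. This expresses their clustering as an average of deterministic clusterings, each with at most $j$ nonempty classes. By convexity and (5), each of these has exactly $j$ nonempty classes, and $j\in\{1,k\}$. If $j=k$, then distinct frequent responses use disjoint sets of classes under $q^*$, and $I(Y;T)\to\log k$.

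It remains to exclude $j=1$. Let class 1 be the large class. The contribution of the rare responses must tend to $N-1$, so $\rho_t\to1$ for all $t\ne1$. Let $b_t=P(Y\text{ is frequent},T=t)$, and put $b=\sum_{t\ne1}b_t$, so that $b\to0$. The rare contribution falls short of $N-1$ by at least
$$\sum_t\ \sum_{y\text{ rare}}q(t|y)(1-\rho_t)=\sum_t\frac{\rho_tb_t}{\epsilon}\ge\frac b{2\epsilon},$$
where the last inequality holds far enough along the sequence.

For frequent $y$ we have $p(y|1)\le1/k+O(b)$ and $\sum_{t\ne1}q(t|y)=O(b)$. Since $\chi$ is smooth near $1/k$, the frequent contribution is at most $\omega\psi(k)+O(b)$, with a constant independent of $\epsilon$.

Thus $\Phi(q)\ge\Phi(q_0)$ eventually forces $b=0$, and forces the rare contribution to equal $N-1$. Each rare response is then alone in every class that it uses. Only $N-1$ classes are available to them, so $q$ is a relabeling of $q_0$. This is a contradiction. □

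This completes the proof of Theorem 5.1.

*Remark 5.3:* The proof of [3, Lemma 4.2] places the feasible set for $I_0$ inside the feasible set for $I_0+\delta$. The inclusion holds with $I_0-\delta$, and then yields only left continuity. Right continuity fails at the non-global local maxima of $I(X;T)$ constructed above.

## VI. Duality Gaps

*Theorem 6.1:* There is an absolute constant $c>0$ such that the following hold for all $N,K\ge2$.

1) If $K\ge\max\{N,3\}$, then
$$c\,\frac{K+1-N}{K+1}\le\Gamma_I(N,K)\le\min\Bigl\{1,\ 2\,\frac{K+1-N}{K+1}\Bigr\}.$$

2) In all cases,
$$c\,\min\Bigl\{1,\frac KN\Bigr\}\le\Gamma_H(N,K)\le\min\Bigl\{1,\frac{2K}N\Bigr\}.$$

In the cases omitted from the first part, $\Gamma_I=0$ by [5] and [8].

### A. Upper Bounds

These follow from standard time sharing, merging and splitting arguments.

Let $Q$ be a coin, independent of $(X,Y)$, that selects one of two clusterings. The cost of the mixture is at most the average cost. The average information is $I(X;T|Q)\le I(X;T)+1$. Hence both gaps are at most one.

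For the Information Bottleneck, put $d=K+1-N$. We may assume that $2d\le K+1$. Take a clustering with $K+1$ classes that attains $J_\infty(s)$, and merge its $2d$ least probable classes in pairs. This leaves $N$ classes, does not raise the cost, and loses at most $2d/(K+1)$ bits. Since $\hat J\le J_\infty$, the bound follows.

For the Information Distortion, we may assume that $N\ge2K$. Put $\eta=\log\frac N{N-K}\le 2K/N$. Given a clustering with at most $K+1$ classes, split each class $t$ evenly into $\lceil(N-K)p(t)\rceil$ classes. This uses at most $N$ classes, preserves both mutual informations, and gives $D(p_T\|u_N)\le\eta$. Thus for $s\ge\eta$,
$$J(s)\ge J_\infty(s-\eta)\ge J_\infty(s)-\eta\ge\hat J(s)-\eta .$$
For $s<\eta$ we have $\hat J(s)\le s<\eta$.

### B. Data Sets on Graphs

Take a bipartite graph with maximum degree at most three, no 4-cycle, and positive edge weights. Let the response $Y=(U,V)$ be an edge drawn in proportion to its weight. Let the stimulus be one of its two endpoints, chosen fairly. Bruno and Vaccaro [14] use this edge-to-endpoint channel to prove that the Information Bottleneck is NP-hard.

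By the chain rule,
$$2I(X;T)=I(U;T)+I(V;T)=I(Y;T)+I(U;V)-I(U;V|T).$$
Hence, for either cost,
$$2I(X;T)=C(q)+I(U;V)-\delta(q).\tag{6}$$
Here the *defect* $\delta(q)\ge0$ equals $I(U;V|T)$ for $C_I$, and $I(U;V|T)+D(p_T\|u_N)$ for $C_H$. The condition $I(U;V|T)=0$ is the constraint in Wyner's common information [15]. It holds whenever the edges of each class share a vertex.

Suppose that two clusterings have zero defect, and let $s$ be the average of their costs. By (6), a clustering $q$ that attains $J(s)$ satisfies
$$2\bigl(\hat J(s)-J(s)\bigr)=\bigl(s-C(q)\bigr)+\delta(q),\tag{7}$$
and both terms on the right are nonnegative. We will choose graphs for which a small defect keeps the cost away from $s$.

The graphs consist of isolated edges together with a *core* that has no isolated edge. Let $m=P(Y\in\text{core})$. Given a vertex $z(t)$ for each nonempty class, called its *center*, we say that $Y$ is *captured* if $z(T)$ is an endpoint of $Y$. Otherwise $Y$ is *missed*.

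*Lemma 6.2:* If $I(U;V|T)\le\eta m$ with $\eta\le1$, then centers can be chosen so that $Y$ is missed with probability at most $4m\sqrt\eta$.

*Proof:* Fix a class $t$ and put $I_t=I(U;V|T=t)$. Draw edges $(U,V)$ and $(U',V')$ independently from this class. The data processing inequality gives
$$I_t\ge-\log P(UV'\text{ is an edge})\ge P(UV'\text{ is not an edge}).$$
If the two drawn edges are disjoint, then $UV'$ or $U'V$ is not an edge, because there is no 4-cycle. So they are disjoint with probability at most $2I_t$.

Consequently there is an edge $uv$ such that the edges disjoint from it have conditional probability at most $2I_t$. Let $a$ and $b$ be the conditional probabilities of the other edges at $u$ and at $v$, respectively. An edge of the first kind is disjoint from an edge of the second kind, so $2ab\le2I_t$. Choose $z(t)=u$ if $a\ge b$, and $z(t)=v$ otherwise. The conditional probability of a miss is at most $2I_t+\sqrt{I_t}$. It is at most $2I_t$ if $uv$ is isolated.

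The classes centered in the core have total probability at most $m+2\eta m\le3m$. By the Cauchy–Schwarz inequality, the probability of a miss is at most $2\eta m+\sqrt{3m\cdot\eta m}\le4m\sqrt\eta$. □

From here until Section VI-E, $o(\cdot)$ refers to a sequence of data sets and clusterings. We do not assume that the graphs grow along the sequence.

*Lemma 6.3:* Suppose that $I(U;V|T)=o(m)$. Let $\mathcal E$ be an event of probability $(1-o(1))m$ on which $Y$ lies in the core and is captured. Then
$$H(Y|T)=m\bigl(H(Y|T,\mathcal E)+o(1)\bigr).$$

*Proof:* Suppose that a variable $Z$ has at most three possible values given $W$, and that an event $\mathcal F$ has probability $1-\theta$. Conditioning on the indicator of $\mathcal F$ shows that
$$|H(Z|W)-H(Z|W,\mathcal F)|\le h(\theta)+\theta\log3.\tag{8}$$
Now write
$$H(Y|T)=I(U;V|T)+H(Y|U,T)+H(Y|V,T).$$
Isolated edges contribute nothing to the last two terms. Applying (8) within the core, their sum is
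$$m\bigl(H(Y|U,T,\mathcal E)+H(Y|V,T,\mathcal E)+o(1)\bigr).$$
Given $\mathcal E$ and the class, one of $U,V$ is constant and the other determines $Y$. The two entropies therefore add up to $H(Y|T,\mathcal E)$. □

### C. A Lower Bound for the Information Bottleneck

*Lemma 6.4:* There is an absolute $c>0$ such that $\Gamma_I(N,N+2n)\ge cn/N$ whenever $n=7\cdot2^i\le N$.

*Proof:* In the Heawood graph, give weight two to the edges at one left vertex, and weight one to all other edges. Lift these weights to $G_n$, which is the core. Add $N-n$ isolated edges of weight one. There are $N+2n$ responses, the core has weight $24n/7$, and $m\ge n/N$.

Let $U$ be the left endpoint. The clusterings $T=U$ and $T=V$ have $N$ classes and zero defect. Within the core, the entropy of $Y$ given $U$ is $\log3$, and its entropy given $V$ is $\frac12\log3+\frac34$. So the two costs differ by
$$H(V)-H(U)=m\bigl(\tfrac12\log3-\tfrac34\bigr)>0.04\,m.\tag{9}$$
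Let $s$ be their average. If the lemma were false, (7) would give a sequence of these data sets, with clusterings satisfying
$$\delta(q)=o(m),\qquad C_I(q)=s+o(m).\tag{10}$$

Choose centers by Lemma 6.2, and let $\kappa(v)$ count the classes centered at $v$. The missed weight is $o(n)$, so only $o(n)$ edges have no center as an endpoint. The isolated edges therefore account for at least $N-n-o(n)$ classes. At most $n+o(n)$ classes are centered in the core, and so
$$\sum_{uv\in G_n}\bigl(\kappa(u)+\kappa(v)\bigr)\le3n+o(n).$$
This sum has $3n$ terms, and all but $o(n)$ of them are positive integers. Hence all but $o(n)$ of them equal one.

Let $A$ consist of the left vertices of $G_n$ with $\kappa=1$ and the right vertices with $\kappa=0$. An edge with $\kappa(u)+\kappa(v)=1$ does not belong to $\partial A$. By (3), after passing to a subsequence, either $|A^c|=o(n)$ or $|A|=o(n)$.

In the first case, all but $o(n)$ core edges have $\kappa(u)=1$ and $\kappa(v)=0$. Let $\mathcal E$ be the event that $Y$ is such an edge and is captured. On $\mathcal E$, the variables $T$ and $U$ determine each other. Lemma 6.3 and (8) give $H(Y|T)=H(Y|U)+o(m)$, that is, $C_I(q)=H(U)+o(m)$.

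In the second case, the same argument gives $C_I(q)=H(V)+o(m)$. Both conclusions contradict (9) and (10). □

### D. A Lower Bound for the Information Distortion

For this cost, zero defect requires equiprobable classes. We choose weights that turn this requirement into a divisibility condition.

*Lemma 6.5:* There is an absolute $c>0$ such that $\Gamma_H(N,6n+1)\ge cn/N$ whenever $n=7\cdot2^i\le N/3$.

*Proof:* The core is $G_n$ with a midpoint inserted in every edge. Thus $U$ is a vertex of $G_n$, $V$ is a midpoint, and a core response is a half-edge. Measure weight in units of probability $1/N$. Give weight $2/3$ to the half-edges at left vertices of $G_n$, and weight $1/3$ to those at right vertices. If $N>3n$, add one isolated edge of weight $N-3n$. Then $m=3n/N$.

Put $h_0=h(1/3)=\log3-2/3$. Spread the isolated edge evenly over $N-3n$ classes. The core can be clustered with zero defect in two ways.

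- Use one class at each midpoint. Then $H(Y|T)=mh_0$.
- Use one class at each right vertex, and two classes at each left vertex, with weights $(\frac23,\frac13,0)$ and $(0,\frac13,\frac23)$ on its half-edges. Then $H(Y|T)=m(\frac13\log3+\frac23h_0)=m(h_0+\frac29)$.

If the lemma were false, (7) would give a sequence with
$$\delta(q)=o(m),\qquad H(Y|T)=m\bigl(h_0+\tfrac19+o(1)\bigr).\tag{11}$$

*Step 1: the classes capture nearly unit weight.* Choose centers by Lemma 6.2. The missed weight is $o(n)$. Let $x_t=Np(t)$, and let $\mu_t$ be the weight captured by class $t$. By (2), $\sum_t(\sqrt{x_t}-1)^2=o(n)$. The classes centered in the core have total weight at most $3n+o(n)$, and
$$|x-1|\le2\sqrt x\,|\sqrt x-1|+(\sqrt x-1)^2 .$$
By the Cauchy–Schwarz inequality, the sum of $|x_t-1|$ over these classes is $o(n)$. The same then holds for the sum of $|\mu_t-1|$.

*Step 2: divisibility.* For a vertex $u$ of $G_n$, define its *error* as the missed weight on its half-edges, plus the sum of $|\mu_t-1|$ over classes centered at $u$ or at an adjacent midpoint. The errors add up to $o(n)$. We can therefore choose $\theta\to0$ so that all but $o(n)$ vertices have error at most $\theta$. Call these vertices *clean*.

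Call a midpoint *occupied* if it is a center. The two half-edges at a midpoint have total weight one. So an occupied midpoint adjacent to a clean vertex is the center of exactly one class, which captures all but $\theta$ of that weight.

Let a clean vertex have $j$ unoccupied midpoints next to it, and half-edges of weight $w\in\{\frac13,\frac23\}$. The classes centered at this vertex capture a total weight within $3\theta$ of $jw$. That total is also within $\theta$ of the number of these classes, which is an integer. Once $\theta<1/12$, it follows that $j=0$ or $j=3$.

*Step 3: expansion.* Let $A$ be the set of clean vertices with $j=0$. An edge of $G_n$ leaving $A$ has an occupied midpoint, so its other end cannot be clean. Thus $|\partial A|=o(n)$. By (3), we may assume that $|A^c|=o(n)$ or $|A|=o(n)$.

In the first case, let $\mathcal E$ be the event of capture at a midpoint adjacent to $A$. Given $\mathcal E$, each class has distribution $(\frac23,\frac13)+O(\theta)$. Lemma 6.3 gives $H(Y|T)=m(h_0+o(1))$.

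In the second case, let $\mathcal E$ be the event of capture at a clean vertex with $j=3$. The classes at right vertices carry a fraction $\frac13+o(1)$ of this event, and each has conditional entropy $\log3-o(1)$. In a class at a left vertex, none of the three half-edges has conditional probability above $\frac23+O(\theta)$, so the entropy is at least $h_0-o(1)$. Lemma 6.3 gives $H(Y|T)\ge m(h_0+\frac29-o(1))$.

Both cases contradict (11). □

### E. Two Small Examples

The remaining values of $N$ and $K$ require only a gap of order $1/N$. The first example pads a ternary Hamming channel, from the family considered in [7].

*Lemma 6.6:* There is an absolute $c>0$ such that $\Gamma_I(N,N)\ge c/N$ for all $N\ge3$.

*Proof:* Take $N$ equiprobable responses. If $Y\in\{1,2,3\}$, let $X$ be uniform on $\{1,2,3\}\setminus\{Y\}$. Otherwise let $X=Y$. Let $Z$ be $Y$ with its first three values identified.

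For a distribution $\pi$ of the response, let $\tau=\pi\{1,2,3\}$, and let $\pi'$ be $\pi$ conditioned on this set. Let $\Lambda(\pi)$ be the resulting value of $I(X;Y)$. Then
$$H(\pi)=H_\pi(Z)+\tau H(\pi'),\qquad\Lambda(\pi)=H_\pi(Z)+\frac\tau2\sum_{i=1}^3(1-\pi_i')\log\frac1{1-\pi_i'} .$$

Call $\pi$ *pure* if one response has probability at least $1-\theta$. For a small absolute $\theta$, every pure $\pi$ satisfies $\Lambda(\pi)\ge0.4H(\pi)$. To see this, suppose first that the dominant response is among the first three, and put $a=1-\max_i\pi'_i$. The sum above is at least $a\log(1/a)$, while $H(\pi')=a\log(1/a)+O(a)$. In the other case $\tau\le\theta$, and $H_\pi(Z)\ge\tau\log(1/\tau)\ge\tau H(\pi')$.

The formula for $\Lambda$ also shows that $\Lambda(\pi)\to0$ forces $\max\pi\to1$, uniformly in $N$. So there is an absolute $\eta\in(0,0.4]$ with $\Lambda(\pi)\ge\eta$ for every impure $\pi$.

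A clustering loses the information
$$L=I(X;Y)-I(X;T)=\sum_tp(t)\Lambda(\pi_t),$$
where $\pi_t$ is the distribution of $Y$ in class $t$. Suppose that $L<\eta/N$. Since $1-\max\pi\le H(\pi)$, the probability that the class is impure, or that $Y$ is not its dominant response, is at most $L/\eta<1/N$. Every response then dominates a pure class. So all $N$ classes are pure, and $L\ge0.4H(Y|T)$.

At $s=\log N-\eta/N$, every feasible clustering has $H(Y|T)\ge\eta/N$, and therefore loses at least $0.4\,\eta/N$. The chord joining the clusterings $T=Z$ and $T=Y$ has slope $\log(3/2)/\log3<0.37$. Hence $\hat J(s)-J(s)\ge0.03\,\eta/N$. □

The second example rests on the fact that a ratio of informations can exceed the squared maximal correlation, as observed in [16].

*Lemma 6.7:* There is an absolute $c>0$ such that $\Gamma_H(N,2)\ge c/N$ for all $N\ge2$.

*Proof:* Let $X,Y\in\{0,1\}$, with $P(Y=1)=\frac14$, $P(X=1|Y=1)=\frac15$ and $P(X=1|Y=0)=0$. Their squared correlation is $3/19<0.158$.

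The two-class clustering with $q(1|1)=1$ and $q(1|0)=\frac13$ has equiprobable classes. Its cost is $1-\frac34h_0\in(0.3,\frac5{16})$. Its information is at least $1/20$, which is the contribution of $X=1$. With $N$ classes, use this clustering with probability $2/N$, and otherwise choose uniformly among the other classes. This multiplies both cost and information by $2/N$. Thus $\hat J(s)\ge0.16\,s$ for $s\le0.6/N$.

Now let $C_H(q)\le\epsilon/N$, and put $f_t(y)=Nq(t|y)-1$. By (2), $f_t(y)=O(\sqrt\epsilon)$ uniformly in $N$, $t$ and $y$. Taylor expansion gives
$$C_H(q)=\frac{1+O(\sqrt\epsilon)}{2N\ln2}\sum_tE f_t(Y)^2,\qquad I(X;T)=\frac{1+O(\sqrt\epsilon)}{2N\ln2}\sum_t\operatorname{Var}E[f_t(Y)|X].$$
Since $X$ and $Y$ are binary, $\operatorname{Var}E[f_t(Y)|X]=\frac3{19}\operatorname{Var}f_t(Y)$. For a small absolute $\epsilon$, we obtain $J(\epsilon/N)\le0.159\,\epsilon/N$. □

### F. Completing the Proof of Theorem 6.1

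Both $\Gamma_I$ and $\Gamma_H$ are nondecreasing in $K$ by definition.

For the first part, let $M=\min\{N,(K-N)/2\}$. If $M\ge7$, apply Lemma 6.4 with $M/2\le n\le M$. If $M<7$, then $(K+1-N)/(K+1)\le14/N$, and Lemma 6.6 suffices for $N\ge3$. For $N=2$, Theorem 5.1 supplies a data set with three responses and a positive jump. Its function $J$ is constant on an interval and increases later, so $\Gamma_I(2,3)>0$.

For the second part, let $M=\min\{N/3,(K-1)/6\}$. If $M\ge7$, apply Lemma 6.5 with $M/2\le n\le M$. Otherwise $\min\{1,K/N\}\le42/N$, and Lemma 6.7 suffices. □

## VII. Consequences for Annealing

### A. Convexity of the Rate Distortion Curve

*Corollary 7.1:* Let $K\ge2N-1$. Over data sets with at most $K$ responses, the supremum of the difference between $R_I$ and its convex envelope is $\log N$.

*Proof:* Both functions take values in $[0,\log N]$. The envelope is continuous in the interior of its domain, where the jumps of Section V-C occur. Just to the right of such a jump, the limiting difference is therefore at least the size of the jump. □

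### B. Barriers and the Number of Classes

For the data sets of Lemmas 6.4 and 6.5, identity (6) shows that the two clusterings of zero defect are global solutions of (1) at $\beta=2$. Every continuous path between them passes through the intermediate cost $s$. At that point the objective is below its maximum by at least a constant times $n/N$. For $K\ge2N$ and large $N$, we can take $n$ proportional to $N$, and the height of this barrier stays bounded away from zero.

Theorem 6.1 also quantifies the comparison of the two methods in [3, Section VIII-B]. Suppose that $K\ge3$, and that the duality gap must be at most $\gamma<c$ for every data set with $K$ responses. The Information Bottleneck needs at least $(1-\gamma/c)(K+1)$ classes, and $K+1$ always suffice. The Information Distortion needs at least $cK/\gamma$ classes, and $\lceil2K/\gamma\rceil$ suffice.

## VIII. Conclusions

With a fixed number of classes, neither tradeoff curve need be continuous. The largest jumps are determined exactly by counting how many responses can share a class and how many classes a response can occupy. The duality gap never exceeds one bit of information, and the elementary bounds obtained by merging and splitting classes are optimal up to constant factors.

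We have not optimized those constants, and the exact supremum of either duality gap remains open. The expander examples also use a growing number of stimuli. We do not know the worst gap when that number is fixed.
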